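# A geometric criterion for approximating common solutions of variational inequalities and fixed point problems without knowing the asymptotic rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a known nonempty closed convex subset of a separable real Hilbert space $H$, such as the solution set of a monotone variational inequality. Let $S:H\to H$ be continuous and asymptotically nonexpansive in the intermediate sense, with a fixed point in $\Omega$ inside a known ball. We determine exactly when such a point can be approximated by a deterministic method that only evaluates $S$ and does not know its asymptotic rate. A weakly convergent method exists if and only if at most countably many lines contain a segment of $\partial\Omega$. A strongly convergent method exists if and only if, in addition, weak convergence in $\Omega$ implies norm convergence at all but countably many boundary points. Thus the rate is never needed in the plane, but it is needed when $\Omega$ is a plane in $\mathbb R^3$. When $\Omega$ has empty interior, the criterion also holds for asymptotically $\kappa$-strict pseudocontractive mappings in the intermediate sense, for every $\kappa<1$.

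**Mathematics Subject Classification:** 47H09; 47J20; 47J25; 52A07.

**Keywords:** fixed point, variational inequality, asymptotically nonexpansive mapping in the intermediate sense, parameter-free method, convex boundary

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $F(S)$ is the fixed point set of a mapping $S$. For a monotone Lipschitz mapping $A:C\to H$, put
$$\Omega=\{u\in C:\langle Au,v-u\rangle\ge0\ \text{ for all }v\in C\}.$$
This set is closed and convex. Every nonempty closed convex $\Omega$ arises in this way, with $C=H$ and $A=I-P_\Omega$.

Goebel and Kirk [1] called $S$ asymptotically nonexpansive if $S^n$ is $k_n$-Lipschitz with $k_n\to1$. Bruck, Kuczumow and Reich [2] studied continuous mappings that are asymptotically nonexpansive in the intermediate sense:
$$\|S^nx-S^ny\|\le\|x-y\|+a_n,\qquad a_n\to0. \tag{1.1}$$
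Sahu, Xu and Yao [3] introduced asymptotically $\kappa$-strict pseudocontractive mappings in the intermediate sense, $0\le\kappa<1$:
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2+c_n. \tag{1.2}$$
Here $\gamma_n,c_n\ge0$ tend to zero, and we call these sequences the *rate* of $S$. Let $\mathcal S_\kappa$ be the class of continuous $S:H\to H$ satisfying (1.2) with some rate. A continuous mapping satisfying (1.1) belongs to $\mathcal S_0$, and $\mathcal S_0\subset\mathcal S_\kappa$.

For the fixed point problem alone, there is a classical scheme that does not involve the asymptotic constants.

**Theorem A** (Hirano and Takahashi [4]). *If $C$ is bounded and $S:C\to C$ is asymptotically nonexpansive, then the Cesàro means of each orbit converge weakly to a fixed point.*

Nadezhkina and Takahashi [5] approximated a point of $F(S)\cap\Omega$ in norm for nonexpansive $S$. Ceng and Yao [6] treated (1.2) under boundedness assumptions and an extra condition on the iterates. Ge [7] removed those hypotheses because they are hard to check beforehand.

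**Theorem B** (Ge [7, Theorem 3.1]). *Let $S:C\to C$ be uniformly continuous and satisfy (1.2), and let the ball of radius $r_0$ about the starting point meet $F(S)\cap\Omega$. Then an extragradient shrinking projection algorithm with variable coefficients and tolerances $\theta_n=\beta_n(2\gamma_n(1+r_0^2)+c_n)$ converges strongly to a point of $F(S)\cap\Omega$.*

Theorem B and its sequel [8] still require the rate, which is a global property of all the iterates of $S$. Two questions remain.

1. Can some other algorithm dispense with the rate?
2. If this depends on $\Omega$, for which sets can it be done?

To answer them we must say what an algorithm is. A *method* is a sequence of arbitrary deterministic rules. At step $m$ it chooses a query $q_m\in H$ from the earlier answers, receives $Sq_m$, and outputs $x_m$. The rules may use $\Omega$, $A$, $\kappa$ and $r_0$ in any way. This covers every explicit scheme that uses finitely many values of $S$ per iteration and whose parameters do not depend on the rate.

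We call $\Omega$ *weakly (strongly) solvable for $\mathcal S_\kappa$* if, for every $r_0>0$, some method converges weakly (strongly) to a point of $F(S)\cap\Omega$ for all $S\in\mathcal S_\kappa$ with $F(S)\cap\Omega\cap B(0,r_0)\neq\emptyset$. These properties are invariant under translations and dilations of $\Omega$.

Theorem 3.1 characterizes both properties for $\mathcal S_0$ by the shape of $\partial\Omega$. Known impossibility results for fixed points concern computability [9], bounded numbers of queries [10], or certification of accuracy [11]. Here the method may run forever, and only convergence is required. We know of no earlier characterization of this kind.

The proof borrows asymptotic centres [12], guessing in the limit [13], resisting oracles [14], and the transport rays of a distance function [15]. Its main new ingredient turns any uncountable family of boundary segments into rays of a single 1-Lipschitz function. The fixed point set can then be moved among these rays without changing the values that the method has seen.

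## 2 Preliminaries

We use the following notation.

- $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $B(x,r)$ is a closed ball.
- $[t]_a^b=\min\{b,\max\{a,t\}\}$.
- $\Delta_t(y)=\max_{1\le n\le t}\|S^ny-y\|$ and $\Delta(y)=\sup_t\Delta_t(y)$.
- A *boundary line* of $\Omega$ is a line containing a nondegenerate segment of $\partial\Omega$.
- A point $p\in\partial\Omega$ is *exceptional* if some sequence in $\Omega$ converges to $p$ weakly but not strongly.

The first lemma collects standard facts (compare [3, 12]).

**Lemma 2.1.** *Let $S\in\mathcal S_\kappa$.*

*(i) $F(S)$ is closed and convex. If $y_k\rightharpoonup y$, $t_k\to\infty$ and $\Delta_{t_k}(y_k)\to0$, then $y\in F(S)$.*

*(ii) $\Delta(y)\to0$ as $y\to p\in F(S)$.*

*(iii) If $\kappa=0$ and $\Delta(y)<\infty$, then some fixed point lies within $\Delta(y)$ of $y$.*

*Proof.* With $b=(I-S^n)y-(I-S^n)x$, inequality (1.2) reads
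$$(1-\kappa)\|b\|^2\le2\langle b,y-x\rangle+\gamma_n\|y-x\|^2+c_n. \tag{2.1}$$
By continuity, $F(S)$ is closed, and $S^ny\to y$ implies $Sy=y$.

If $y$ is a convex combination of two fixed points, take the same combination of the two inequalities (2.1). The inner products cancel, so $S^ny\to y$. For the second assertion of (i), put $x=y_k$ in (2.1), and let $k\to\infty$ and then $n\to\infty$. Again $S^ny\to y$.

For (ii), use (2.1) with $x=p$ for large $n$, and continuity for the remaining $n$.

For (iii), let $z$ minimize $r(x)=\limsup_n\|S^ny-x\|^2$. Strong convexity gives $r(x)\ge r(z)+\|x-z\|^2$. Since $r(S^mz)\le(1+\gamma_m)r(z)+c_m$, we have $S^mz\to z$. Thus $z\in F(S)$ and $\|y-z\|^2\le r(y)\le\Delta(y)^2$. ∎

We shall also use this immediate observation:

(2.2) *If $S$ is continuous with bounded range and $S^n$ converges uniformly to a nonexpansive mapping $R$, then $S$ satisfies (1.1) and $F(S)=R(H)$.*

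Now let $J$ be a compact interval, possibly a point, let $Y$ be a Hilbert space with $\dim Y\ge2$, and put $X=J\times Y$. A *curve* is a continuous map $c:J\to Y$, identified with its graph. Curves carry the supremum metric. A *tube about $c$* is a set $\{(s,y):\|y-c(s)\|<r\}$.

A bijection $\Phi$ of $X$ is *admissible* if it preserves $s$ and both $\Phi$ and $\Phi^{-1}$ are uniformly continuous. Its *centre* is the curve $\Phi(J\times\{0\})$. It is *supported in $U$* if it is the identity off $U$.

**Lemma 2.2.** *Let two curves lie in a tube $U$ and miss a finite set $D$. Then some admissible mapping supported in $U$ fixes $D$ pointwise and carries the first curve onto the second.*

*Proof.* The curves in $U$ that miss $D$ form an open ball of $C(J,Y)$ with finitely many closed affine subspaces of codimension at least two removed. This set is connected. The asserted relation between curves is an equivalence relation, so it suffices to show that its classes are open.

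Given $c$, take a tube about $c$ of radius $\varepsilon$ inside $U\setminus D$. If $\|c'-c\|\le\varepsilon/2$, consider
$$(s,y)\mapsto\big(s,\ y+[1-\|y-c(s)\|/\varepsilon]_0^1\,(c'(s)-c(s))\big).$$
In the variable $y$ this is the identity plus a $\frac12$-Lipschitz mapping. Hence it is admissible, and it carries $c$ onto $c'$. ∎

**Lemma 2.3.** *Let $\Phi_j$ be admissible, and let $U_j$ be a tube about its centre. Suppose that $\overline{U_{j+1}}\subset U_j$, that $\Phi_{j+1}\Phi_j^{-1}$ is supported in $U_j$, and that the sections of $U_j$ and of $\Phi_j^{-1}(U_j)$ have diameter at most $\varepsilon_j\to0$. Then $\Phi_j$ converges uniformly to an admissible $\Phi$, and each $\Phi\Phi_j^{-1}$ is supported in $U_j$.*

*Proof.* For $l>j$, the mapping $\Phi_l\Phi_j^{-1}$ is supported in $U_j$ and maps each section of $U_j$ onto itself. Hence $\Phi_l-\Phi_j$ and $\Phi_l^{-1}-\Phi_j^{-1}$ are bounded by $\varepsilon_j$. The two uniform limits are uniformly continuous and mutually inverse. ∎

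By uniform continuity, the diameter condition can always be met by choosing $U_j$ thin enough.

Put $T(s,y)=(s,y/(2+\|y\|))$. Then $T^n(s,y)\to(s,0)$ uniformly, and $T(s,y)=(s,0)$ only if $y=0$. Suppose that a *label map* $\Lambda:H\to X$ and mappings $S_\Phi:H\to H$, indexed by the admissible $\Phi$, satisfy
$$\Lambda S_\Phi=\Phi T\Phi^{-1}\Lambda,\qquad S_{\Psi\Phi}x=S_\Phi x\ \text{ whenever }\Psi\text{ fixes }\Lambda x\text{ and }\Lambda S_\Phi x. \tag{2.3}$$
Fix a method. The *$m$-record* of a run is the set of labels of its first $m$ queries and answers. If $\Psi$ fixes the $m$-record of the run on $S_\Phi$, then the runs on $S_\Phi$ and $S_{\Psi\Phi}$ agree for $m$ steps.

**Lemma 2.4.** *Let $\mathcal C$ be a compact set of pairwise disjoint curves without isolated points. Let the centre of $\Phi$ belong to $\mathcal C$, and let a tube $U$ about it miss the $m$-record of the run on $S_\Phi$. Then there is an admissible $\Psi$, supported in $U$, such that the centre of $\Psi\Phi$ belongs to $\mathcal C$ and misses every record of the run on $S_{\Psi\Phi}$.*

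*Proof.* Start with $\Phi_m=\Phi$ and $U_m=U$. Suppose that $U_j$ is a tube about the centre of $\Phi_j$ missing the $j$-record, and let $q$ be the next query.

If $\Lambda q$ is off the centre, put $\Phi_{j+1}=\Phi_j$. Otherwise use Lemma 2.2 in $U_j$ to move the centre onto another curve of $\mathcal C$, and call the result $\Phi_{j+1}$. The first $j$ steps are unchanged, and $\Lambda q$ is now off the centre. By (2.3), so is the label of the answer.

Choose a thin tube $U_{j+1}$ about the new centre that misses the $(j+1)$-record. Lemma 2.3 gives a limit $\Psi\Phi$. Its centre belongs to $\mathcal C$ and lies in every $U_j$, and its run agrees with that of $\Phi_j$ for $j$ steps. ∎

## 3 Results and proofs

**Theorem 3.1.** *Let $\Omega$ be a nonempty closed convex subset of a separable real Hilbert space. Consider the conditions*

**(L)** *$\Omega$ has at most countably many boundary lines;*

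**(K)** *$\Omega$ has at most countably many exceptional points.*

*Then $\Omega$ is weakly solvable for $\mathcal S_0$ if and only if* (L) *holds. It is strongly solvable for $\mathcal S_0$ if and only if* (L) *and* (K) *hold. The conditions remain necessary if convergence is required only for uniformly continuous mappings satisfying (1.1).*

*Proof.* The proof has eight steps. Step 1 gives sufficiency, Steps 2–5 the necessity of (L), and Steps 6–8 the necessity of (K).

**Step 1.** *We claim that the conditions are sufficient.*

Assume (L). Choose a sequence $(v_i)$ in $\Omega$ that is dense in $\Omega$ and in the intersection of $\Omega$ with each boundary line. If (K) holds, include all exceptional points in it. Fix a list of all pairs $(v_i,l)$, $l\ge1$, with $\|v_i\|\le r_0+1$ and $B(v_i,2^{3-l})\subset\Omega$.

In round $t$, evaluate $S^nv_i$ for $i,n\le t$. Call $(v_i,l)$ *active* if $i\le t$ and $\Delta_t(v_i)\le2^{-l}$. If there is an active pair, let $(y_l,l)$ be the first one and let $k$ be its position in the list. Build a chain by taking for $y_{j+1}$ the first $v_i$, $i\le t$, with
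$$\Delta_t(v_i)\le2^{-j-1},\qquad\|v_i-y_j\|\le2^{1-j}.$$
Continue while such a point exists and $j<t$. Let $y_h$ be the last point of the chain. Output according to the first applicable rule:

1. the first $v_i$, $i\le t$, with $Sv_i=v_i$;
2. the point $y_h$, if the chain exists and $h\ge k$;
3. a minimizer of $\Delta_t$ among the $v_i\in B(0,r_0+1)$ with $i\le t$, or $v_1$ if there is none.

Repeating outputs between rounds makes this a method. If Rule 1 ever applies, the output is eventually a constant solution. So assume that no $v_i$ is fixed.

Suppose first that $F(S)$ meets $\operatorname{int}\Omega$. By convexity it does so at a point of norm less than $r_0+1$. By Lemma 2.1(ii), some listed pair satisfies $\Delta(v_i)\le2^{-l}$. Since $\Delta_t$ increases to $\Delta$, the first active pair is eventually the first such pair.

Suppose that $y_l,\dots,y_j$ have become constant in $t$. Then $\Delta(y_j)\le2^{-j}$. Lemma 2.1(iii) gives a fixed point within $2^{-j}$ of $y_j$, and it lies in $B(y_l,2^{3-l})\subset\Omega$. By density and Lemma 2.1(ii), some $v_i$ satisfies $\Delta(v_i)\le2^{-j-1}$ and $\|v_i-y_j\|\le2^{1-j}$. Hence $y_{j+1}$ also becomes constant.

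Thus $h\to\infty$ and Rule 2 eventually applies. Since $\|y_h-y_j\|\le2^{2-j}$ for $h\ge j$, the outputs converge strongly to $\lim_jy_j\in F(S)\cap\Omega$.

Suppose next that $F(S)$ misses $\operatorname{int}\Omega$. The convex set $F(S)\cap\Omega$ lies in $\partial\Omega$ and contains no $v_i$. It therefore contains no segment, and is a single point $p$.

By Lemma 2.1(iii), each pair is eventually inactive. So $k\to\infty$ along the rounds that have a chain, and the outputs of Rule 2 satisfy $\Delta_t(y_h)\le2^{-k}\to0$. The minimum in Rule 3 tends to zero by Lemma 2.1(ii). All outputs lie in a bounded subset of $\Omega$, so they converge weakly to $p$ by Lemma 2.1(i). Under (K), the point $p$ is not exceptional, because it is not a $v_i$. The convergence is then strong.

**Step 2.** *Suppose that* (L) *fails. We claim that $\partial\Omega$ contains a class of segments with the splitting property* (3.1) *below.*

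A *unit segment* is a map $\gamma(s)=a+se$, $0\le s\le1$, with $\|e\|=1$. We use the supremum metric. Call $\gamma$ and $\gamma'$ *separated* if
$$\|\gamma(1)-\gamma'(0)\|>1\quad\text{and}\quad\|\gamma'(1)-\gamma(0)\|>1.$$
This is an open condition.

After a dilation, uncountably many distinct lines $\lambda=o_\lambda+\mathbb Re_\lambda$, with $\|e_\lambda\|=1$, satisfy $o_\lambda+se_\lambda\in\partial\Omega$ for $|s|\le4$. Topologize them by $(o_\lambda,e_\lambda)$. Keeping the condensation points, we obtain a nonempty family $\mathcal L$ without isolated points.

For nonparallel $\lambda_1,\lambda_2$, let $s(\lambda_1,\lambda_2)$ be the parameter of the point of $\lambda_1$ nearest to $\lambda_2$. There are two cases.

- Every nonempty open subset of $\mathcal L$ contains distinct lines that are parallel or have $s(\lambda_1,\lambda_2)\le0$. Then put $W=(1,2)$.
- Some nonempty open subset contains no such pair. Then replace $\mathcal L$ by that subset and put $W=(-3,-2)$.

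In both cases, every nonempty open subset of $\mathcal L$ contains distinct lines that are parallel or have $s(\lambda_1,\lambda_2)\notin W+[0,1]$. Call $\gamma(s)=o_\lambda+(s_0+s)e_\lambda$ *marked* if $\lambda\in\mathcal L$ and $s_0\in W$. The splitting property is:

(3.1) *Every neighbourhood of a marked segment contains two separated marked segments.*

To prove it, take such a pair $\lambda_1,\lambda_2$ close to $\lambda$, with directions $e_1,e_2$. Let $\gamma_1$ start at parameter $s_0$ on $\lambda_1$. Let $\gamma_2$ start on $\lambda_2$ at the point for which $\gamma_1(0)-\gamma_2(0)\perp e_1+e_2$. Its parameter tends to $s_0$ as the lines approach $\lambda$, so both segments are marked and close to $\gamma$.

The affine function $d(s)=\gamma_1(s)-\gamma_2(s)$, extended to $s\in\mathbb R$, is orthogonal to $e_1+e_2$. Expanding gives
$$\|\gamma_1(1)-\gamma_2(0)\|^2-1=\|\gamma_2(1)-\gamma_1(0)\|^2-1=\langle d(0),d(1)\rangle.$$
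If $e_1=e_2$, then $d$ is a nonzero constant and this number is positive. Otherwise let $s_*$ minimize $\|d\|$. Then $d(s_*)$ is orthogonal to both lines, so $s_0+s_*=s(\lambda_1,\lambda_2)$ and $s_*\notin[0,1]$. Therefore
$$\langle d(0),d(1)\rangle=\|d(s_*)\|^2+s_*(s_*-1)\|e_1-e_2\|^2>0,$$
which proves (3.1).

**Step 3.** *We claim that there is a set $\mathcal G$ of pairwise separated unit segments, all within $0.01$ of one segment $\gamma_0$, with the following properties.*

*(a) $\mathcal G$ contains a nonempty compact set $\mathcal P$, without isolated points, of segments lying in $\Omega$.*

*(b) Every neighbourhood of a member of $\mathcal P$ contains a left family and a right family from $\mathcal G$.*

Here a *left family* is a compact set of segments, without isolated points, each satisfying
$$\emptyset\ne\{s\in[\tfrac12,1]:\gamma(s)\in\Omega\}\subset[0.5,0.65].$$
A *right family* is defined in the same way with $[0.85,1]$.

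First, every neighbourhood of a marked segment $\gamma$, with direction $e$, contains a pairwise separated left family. Since $\gamma(0.6)\in\partial\Omega$, we may choose $z\notin\Omega$ very close to it. Let $\gamma'$ be the unit segment with $\gamma'(0.55)=\gamma(0.55)$ whose direction $e'$ points towards $z$. Then $e'\neq\pm e$, and convexity shows that $\gamma'([0.65,1])$ misses $\Omega$. Consider
$$\gamma'+t\big(e-\langle e,e'\rangle e'\big),\qquad0\le t\le t_0.$$
These orthogonal translates are pairwise separated. For small $t_0$ they miss $\Omega$ on $[0.65,1]$, and they pass through $\gamma(0.55+t)\in\Omega$ at the parameter $0.55+t\langle e,e'\rangle$. They form a left family. A right family is obtained symmetrically, using $0.95$ and $0.9$ in place of $0.55$ and $0.6$.

Now start with the open ball of radius $0.01$ about a marked segment $\gamma_0$. By two applications of (3.1), it contains the closures of four open sets, of at most half its diameter, such that each contains a marked segment and segments from different sets are separated. Put a left family in the first set and a right family in the second. Repeat the construction inside each of the other two.

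Let $\mathcal P$ be the Cantor set of limits along the infinite branches. Let $\mathcal G$ consist of $\mathcal P$ and all the inserted families. These sets have the required properties.

**Step 4.** *We claim that there are uniformly continuous mappings $S_\Phi$ satisfying* (2.3)*, among which every $\gamma([\frac12,1])$, $\gamma\in\mathcal G$, occurs as the fixed point set of a mapping satisfying* (1.1)*.*

Let $e$ be the direction of $\gamma_0$. Put $J=[\frac12,1]$, $Y=e^\perp$ and $\pi=P_Y$.

We have $\dim Y\ge2$, because (L) always holds when $\dim H\le2$. Indeed, a planar convex set either lies in a line or has interior. In the latter case, the relative interiors of its maximal boundary segments are disjoint open subsets of the separable space $\partial\Omega$.

Define
$$N(v)=\sup\{\langle w,v\rangle:\|w\|\le1,\ \langle w,e\rangle\ge\tfrac12\},\qquad\rho(x)=\inf_{\gamma\in\mathcal G}N(x-\gamma(0)).$$
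The function $\rho$ is 1-Lipschitz, and $\rho(x+te)\ge\rho(x)+t/2$ for $t\ge0$. Hence $\Theta=(\rho,\pi)$ is a bi-Lipschitz bijection of $H$ onto $\mathbb R\times Y$.

For $\gamma,\gamma'\in\mathcal G$ and $s\in J$, the vector $v=\gamma(s)-\gamma'(0)$ is within $0.02$ of $se$. Thus $\langle v,e\rangle\ge\|v\|/2$, and
$$N(v)=\|v\|\ge\|\gamma(1)-\gamma'(0)\|-(1-s)\ge s,$$
with equality when $\gamma'=\gamma$. Consequently
$$\rho(\gamma(s))=s\qquad(\gamma\in\mathcal G,\ s\in J). \tag{3.2}$$
So $\Theta$ carries $\gamma(J)$ onto the curve $c_\gamma=\pi\gamma|_J$. These curves are pairwise disjoint, since $\gamma(s)=\gamma'(s)$ would give $\|\gamma(1)-\gamma'(0)\|\le1$.

Put
$$\Lambda x=\big([\rho(x)]_{1/2}^1,\pi x\big),\qquad S_\Phi=\Theta^{-1}\Phi T\Phi^{-1}\Lambda.$$
These mappings are uniformly continuous, have bounded range, and satisfy (2.3). If the centre of $\Phi$ is $c_\gamma$, then uniformly in $x$,
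$$S_\Phi^nx=\Theta^{-1}\Phi T^n\Phi^{-1}\Lambda x\longrightarrow\gamma\big([\rho(x)]_{1/2}^1\big).$$
The limit is nonexpansive in $x$. By (2.2) and (3.2), $S_\Phi$ satisfies (1.1) and $F(S_\Phi)=\gamma(J)$.

**Step 5.** *We claim that* (L) *is necessary.*

Choose $r_0$ so that $B(0,r_0)$ contains all segments of $\mathcal G$, and suppose that a weakly convergent method exists. Identify $\gamma$ with $c_\gamma$, and put $\xi(x)=\langle x-\gamma_0(0),e\rangle$. Then $|\xi(\gamma(s))-s|\le0.01$ for $\gamma\in\mathcal G$.

Start with $\Phi_1(s,y)=(s,y+c_\gamma(s))$ for some $\gamma\in\mathcal P$, a tube $U_1$ about $c_\gamma$, and $m_0=0$. At stage $k$, the centre of $\Phi_k$ belongs to $\mathcal P$, and a tube $U_k$ about it misses the $m_{k-1}$-record.

By Step 3(b), $U_k$ contains a left family and a right family. Use the left one if $k$ is odd and the right one if $k$ is even. By Lemmas 2.2 and 2.4, a change supported in $U_k$ produces $\Phi_k'$ whose centre belongs to that family and misses all records of its run.

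The method converges weakly to a point of $F(S_{\Phi_k'})\cap\Omega$. So there is $m_k>m_{k-1}$ with
$$\xi(x_{m_k})<0.7\quad(k\text{ odd}),\qquad\xi(x_{m_k})>0.8\quad(k\text{ even}). \tag{3.3}$$

The tube $U_k$ contains infinitely many disjoint curves of $\mathcal P$, and one of them misses the $m_k$-record. By Lemma 2.2, move the centre onto it by a change supported in $U_k$ that fixes this record. Call the result $\Phi_{k+1}$. Choose a thin tube $U_{k+1}$ about its centre that misses the record.

Lemma 2.3 gives a limit $\Phi$ whose centre belongs to $\mathcal P$. By Step 4, $S_\Phi$ satisfies (1.1) and its fixed points form a segment in $\Omega\cap B(0,r_0)$. The run on $S_\Phi$ satisfies (3.3) for every $k$, so it does not converge weakly. This is a contradiction.

**Step 6.** *Suppose that* (L) *holds and* (K) *fails. We claim that the exceptional points can be normalized as follows.*

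The set $\Omega$ is infinite-dimensional, so it contains a triangle. Hence (L) forces $\operatorname{int}\Omega\ne\emptyset$. For some $\eta>0$, uncountably many $p\in\partial\Omega$ admit a sequence with
$$y_j\in\Omega,\qquad y_j\rightharpoonup p,\qquad\|y_j-p\|=\eta. \tag{3.4}$$
The number $\eta$ can be decreased by moving $y_j$ towards $p$.

After a translation and a dilation, $0$ is a condensation point of these $p$, a unit vector $u$ satisfies $-u\in\operatorname{int}\Omega$, and $\eta\le1$. Choose a nonempty countable set $P$ of such points, without isolated points, with $\|p\|<\frac14$ and $p-u\in\operatorname{int}\Omega$ for all $p\in P$.

Two points of $P$ cannot differ by a multiple of $u$, since one of them would then be interior. By Baire's theorem there is therefore a plane $L\subset u^\perp$ such that $\pi=P_L$ is injective on $P$.

We now use Section 2 with $J$ a point, $X=Y=L$ and $\Lambda=\pi$. An admissible $\Psi$ extends to a mapping $\widehat\Psi$ of $H$ that leaves the $L^\perp$-component unchanged. A *shift* is a homeomorphism $x\mapsto x+\beta(\pi x)w$, where $w\in L^\perp$ and $\beta:L\to[0,1]$ is Lipschitz.

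Suppose that a strongly convergent method exists for $r_0=3$. A *configuration* $(V,M,p,m)$ consists of a uniformly continuous $V:H\to H$ with bounded range, a finite-dimensional subspace $M\supset L+\mathbb Ru$, a point $p\in P$ and an integer $m\ge0$, such that:

- $V=P_MVP_M$ and $\sup_x|\langle Vx,u\rangle|<1$;
- $\pi V=\Phi T\Phi^{-1}\pi$ for some admissible $\Phi$, and $V^n\to p$ uniformly;
- $\pi p$ is not in the $m$-record of the run on $V$.

An example is $Vx=p+T(\pi x-\pi p)$, with $M=L+\operatorname{span}\{u,p\}$ and $m=0$.

**Step 7.** *Given a configuration and $\varepsilon>0$, we claim that there are a configuration $(V',M',p',m')$ with $M'\supset M$ and $m'>m$, a unit vector $g\in M'\cap M^\perp$, and $\theta,l\in(0,1)$ with the following properties. The runs on $V$ and $V'$ agree for $m$ steps, the run on $V'$ has $\langle x_{m'},g\rangle>\eta/8$, and*
$$\sup_{n\ge1,\ x\in H}\big\|V'^nx-V^nx-\theta^n[\langle x,g\rangle]_0^l\,g\big\|\le\varepsilon. \tag{3.5}$$

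Let $0<\delta<\frac12$ be small. Below, $o(1)$ tends to zero with $\delta$, uniformly in $n$, $x$ and all subsequent choices. The iterates $V^n$ are uniformly equicontinuous, since they are uniformly continuous and converge uniformly. Hence an estimate of the form (3.5) with bound $o(1)$ survives conjugation of $V'$ by any homeomorphism that moves points by $o(1)$.

*(a) A segment that meets $\Omega$ only far from $p$.* Choose a Lipschitz $\beta:L\to[0,1]$ equal to $1$ near $\pi p$ and to $0$ on the $m$-record. Let $V_1$ be the conjugate of $V$ by the shift $x\mapsto x+\delta\beta(\pi x)u$. It gives the same first $m$ answers. Moreover $V_1=P_MV_1P_M$, $V_1^n=V^n+o(1)$, and $V_1^n\to b:=p+\delta u$ uniformly.

Let $\nu\neq0$ be an outer normal to $\Omega$ at $p$. Then $\langle\nu,u\rangle>0$. Put $l=(1-\delta)\eta$. With $y_j$ as in (3.4), the points $(1-\delta)y_j+\delta(p-u)$ are centres of balls in $\Omega$ of a fixed radius. Since $y_j-p\rightharpoonup0$, there is a unit vector $g$, orthogonal to $M$, to $\nu$ and to the first $m$ queries, such that $p+lg-\delta u\in\operatorname{int}\Omega$.

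Put $\tau=2\delta/l$ and $f=g-\tau u$. Then $b+lf\in\operatorname{int}\Omega$, while $\langle\nu,b+sf-p\rangle>0$ for $s<l/2$. Hence every $b^*$ sufficiently close to $b$ satisfies
$$b^*+lf\in\Omega,\qquad b^*+sf\notin\Omega\quad(0\le s\le l/4). \tag{3.6}$$

*(b) A mapping that fixes this segment, apart from a short initial piece.* Define
$$t(x)=\frac{\langle x,g\rangle-\tau\big([\langle x,u\rangle]_{-1}^1-\langle b,u\rangle\big)}{\|f\|^2},\qquad\rho(x)=[t(x)]_{4\tau}^l.$$
Both functions are $\|f\|^{-1}$-Lipschitz and independent of $\pi x$. We have $|t|\le2\tau$ on $g^\perp$, and $t(x)=\langle x-b,f\rangle/\|f\|^2$ when $|\langle x,u\rangle|\le1$. Put
$$\Pi x=x+\tau[\langle x,g\rangle]_0^2\,u,\qquad\omega(x)=\max\Big\{\beta(\pi x),\ \Big[\frac{t(x)}{2\tau}-1\Big]_0^1\Big\},$$
$$\mu(x)=\omega(x)\big(\rho(x)-t(V_1\Pi x)\big).$$
For small $\delta$, we have $0\le\mu\le2$ and $|\mu-\rho|\le4\tau$. For a uniformly continuous $\lambda:L\to[0,1]$, define
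$$G_\lambda x=V_1\Pi x+\lambda(\pi x)\mu(x)f.$$
This mapping is uniformly continuous and has bounded range, and $\pi G_\lambda=\Phi T\Phi^{-1}\pi$. At the first $m$ queries, $\omega=0$ and $\Pi x=x$, so $G_\lambda$ gives the same answers as $V$.

Since $\Pi G_\lambda x=V_1\Pi x+\lambda(\pi x)\mu(x)g$ and $V_1$ ignores the $g$-coordinate,
$$G_\lambda^nx=V_1^n\Pi x+\lambda(\pi G_\lambda^{n-1}x)\,\mu(G_\lambda^{n-1}x)\,f. \tag{3.7}$$

For small $\delta$ we have $|\langle G_\lambda x,u\rangle|<1$. Writing $\lambda$ for $\lambda(\pi x)$, we obtain
$$t(G_\lambda x)=\lambda\omega(x)\rho(x)+(1-\lambda\omega(x))\,t(V_1\Pi x).$$
If $t(x)\ge4\tau$, then $\omega(x)=1$. If $t(x)<4\tau$, then $\rho(G_\lambda x)=\rho(x)=4\tau$. In both cases,
$$\rho(G_\lambda x)+2\tau\ge\lambda(\rho(x)+2\tau),\qquad\rho(G_\lambda x)-4\tau\le\lambda(\rho(x)-4\tau). \tag{3.8}$$

In particular $G=G_1$ preserves $\rho$. For large $n$, the labels of all points $G^nx$ lie where $\beta=1$. Thus (3.7) and $t(b)=0$ give $G^nx\to b+\rho(x)f$ uniformly, and this limit is nonexpansive.

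*(c) Running the method.* The mappings $S_{\Psi\Phi}=\widehat\Psi G\widehat\Psi^{-1}$ satisfy (2.3). Let $U$ be an open disc about $\pi p$, of radius at most $\delta$, that misses the $m$-record. Take it so small that (3.6) holds for all $b^*\in b+(U-\pi p)$. Apply Lemma 2.4 with $\mathcal C$ a closed disc in $U$ about $\pi p$.

We obtain $G^*=\widehat\Psi G\widehat\Psi^{-1}$, whose iterates converge uniformly to $b^*+\rho(x)f$, where $b^*=\widehat\Psi b$. The label $\pi b^*$ is in no record of the run on $G^*$.

By (2.2) and (3.6), $G^*$ satisfies (1.1) and has a fixed point in $\Omega\cap B(0,3)$. Every point of $F(G^*)\cap\Omega$ has $g$-coordinate greater than $l/4>\eta/8$. So there is $m'>m$ with $\langle x_{m'},g\rangle>\eta/8$.

*(d) Slowly contracting the segment.* Choose a Lipschitz $\beta':L\to[0,1]$ equal to $1$ near $\pi b^*$ and to $0$ on the $m'$-record. There is $n_0\ge1$ such that, after $n_0$ steps, every orbit of $\Phi T\Phi^{-1}$ stays where $\beta=\beta'\circ\Psi=1$. Choose $\theta\in(0,1)$ with $n_0(1-\theta)\le\delta$, and put $\lambda=1-(1-\theta)\beta'\circ\Psi$. Then $G'=\widehat\Psi G_\lambda\widehat\Psi^{-1}$ agrees with $G^*$ at the first $m'$ queries.

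The products $\sigma_n=\prod_{i<n}\lambda(\pi G_\lambda^ix)$ satisfy
$$\theta^n\le\sigma_n\le\theta^{\max\{n-n_0,0\}},\qquad\text{so}\qquad|\sigma_n-\theta^n|\le\delta.$$
Iterating (3.8) gives $|\rho(G_\lambda^nx)-\sigma_n\rho(x)|\le4\tau$. It also shows that $\rho(G_\lambda^nx)\to4\tau$ uniformly.

We have $\rho(x)=[\langle x,g\rangle]_0^l+o(1)$, $\Pi x=x+o(1)$ and $f=g+o(1)$. Hence (3.7) yields
$$G_\lambda^nx=V^nx+\theta^n[\langle x,g\rangle]_0^l\,g+o(1).$$
The same estimate holds for $G'$. Moreover $G'^n\to b':=b^*+4\theta\tau f$ uniformly, and $b'=p+o(1)$.

*(e) Returning to $P$.* Choose $p'\in P$ with $\|p'-p\|\le\delta$ and $\pi p'\in U$, such that $\pi p'$ is outside the $m'$-record. This is possible because $P$ has no isolated points and $\pi$ is injective on $P$.

By Lemma 2.2, an admissible $\Psi'$ supported in $U$ fixes that record and carries $\pi b'=\pi b^*$ to $\pi p'$. Conjugate $G'$ by $\widehat{\Psi'}$. Then conjugate by a shift with vector $p'-\widehat{\Psi'}b'$, whose coefficient is $1$ at $\pi p'$ and $0$ on the record. Call the result $V'$, and put $M'=M+\operatorname{span}\{g,p'\}$.

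Both homeomorphisms move points by $o(1)$, commute with $P_{M'}$, and fix the first $m'$ queries and answers. Hence $V'=P_{M'}V'P_{M'}$, $V'^n\to p'$ uniformly, and (3.5) holds with bound $o(1)$. Since $g\perp u$, this bound also gives $\sup_x|\langle V'x,u\rangle|<1$ for small $\delta$. The claim follows.

**Step 8.** *We claim that* (K) *is necessary for strong solvability.*

Apply Step 7 repeatedly with $\varepsilon=2^{-k}$. We obtain configurations $(V_k,M_k,p_k,m_k)$, orthonormal vectors $g_k$, and numbers $\theta_k,l_k$. For $k<j\le\infty$, the mapping
$$E_{k,j,n}(x)=\sum_{k<i\le j}\theta_i^n[\langle x,g_i\rangle]_0^{l_i}g_i$$
is nonexpansive. The series converges by Bessel's inequality. By (3.5),
$$\sup_x\|V_j^nx-V_k^nx-E_{k,j,n}(x)\|\le2^{-k}\qquad(k<j<\infty,\ n\ge1). \tag{3.9}$$

With $n=1$, this shows that the $V_j$ are uniformly equicontinuous and converge pointwise to a uniformly continuous mapping $S$. Hence $V_j^n\to S^n$ pointwise for each $n$. Letting $j\to\infty$ in (3.9) gives
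$$\|S^nx-S^ny\|\le\|x-y\|+2^{1-k}+\operatorname{diam}V_k^n(H).$$
For fixed $k$, the last term is finite and tends to zero as $n\to\infty$. Thus $S$ satisfies (1.1).

Letting $n\to\infty$ in (3.5) gives $\|p_k-p_{k-1}\|\le2^{-k}$. The limit of $p_k$ belongs to $\Omega\cap B(0,3)$. It is fixed by $S$, by equicontinuity and $V_kp_k=p_k$.

The run on $S$ agrees with the run on $V_k$ for $m_k$ steps. So $\langle x_{m_k},g_k\rangle>\eta/8$ for every $k$. Since the $g_k$ are orthonormal, $(x_m)$ cannot converge strongly. This contradiction completes the proof. ∎

**Corollary 3.2.** *A nonempty closed convex set $\Omega\subset\mathbb R^d$ is strongly solvable for $\mathcal S_0$ if and only if it satisfies* (L)*. This is always the case for $d\le2$. For $d\ge3$, every strictly convex body is solvable, whereas a polyhedron is solvable only if it is $\mathbb R^d$ or lies in a line.*

*Proof.* There are no exceptional points in finite dimensions. The case $d\le2$ was treated in Step 4. A strictly convex body has no boundary lines. For $d\ge3$, every polyhedron other than those listed has a triangle in its boundary, and so fails (L). ∎

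**Corollary 3.3.** *Let $\Omega$ have empty interior, and let $0\le\kappa<1$. Then weak and strong solvability for $\mathcal S_\kappa$ are each equivalent to $\Omega$ being contained in a line. In particular, if $C=H$ and $A\ne0$ is bounded, linear and monotone, they hold if and only if $\dim\ker A\le1$.*

*Proof.* If $\Omega$ is not contained in a line, then $\partial\Omega=\Omega$ contains a triangle. Theorem 3.1 and $\mathcal S_0\subset\mathcal S_\kappa$ rule out weak solvability.

If $\Omega$ is contained in a line, then (L) and (K) hold. The list of pairs in Step 1 is empty, so that step uses only parts (i) and (ii) of Lemma 2.1, which hold for every $\kappa<1$. Finally, $\Omega=\ker A$ in the linear case. ∎

**Remark 3.4.** The two parts of Theorem 3.1 differ in infinite dimensions. The unit ball of $\ell^2$ is strongly solvable. The set
$$\Omega=\Big\{x\in\ell^2:x_1+\sum_{j\ge2}2^{-j}x_j^2\le0\Big\}$$
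has no boundary lines, so it is weakly solvable. It is not strongly solvable, because every boundary point $p$ is exceptional: the points $p+e_j-2^{-j}(2p_j+1)e_1$ belong to $\Omega$ and converge to $p$ only weakly.

**Remark 3.5.** Theorem 3.1 answers both questions of the introduction for $\mathcal S_0$.

1. The rate cannot be removed from Theorem B by any change of deterministic algorithm. This is so even for $C=\mathbb R^3$, $Ax=(0,0,x_3)$, $\kappa=0$ and a known radius.
2. The mappings of Steps 4 and 5 have bounded range, so they satisfy (1.2) with $\kappa=0$ and $\gamma_n=0$. Hence the sequence $c_n$ cannot be removed from [7, Theorem 3.8] either.
3. Since $\Omega=F(P_\Omega)$, the same obstruction applies to common fixed points of two mappings, even when one is a known orthogonal projection.

**Remark 3.6.** The results concern deterministic methods with exact evaluations, and the method of Step 1 is not meant to be efficient. Necessity is proved for mappings defined on all of $H$, and the counterexamples are not claimed to be Lipschitz. Sufficiency for $\kappa=0$ extends to self-mappings of a closed convex set $C$, by passing to $SP_C$. For $0<\kappa<1$ and $\operatorname{int}\Omega\ne\emptyset$, the conditions remain necessary, but their sufficiency is not proved here.
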